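# Regularization Parameter Selection for Penalized Empirical Likelihood with Discontinuous Moment Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical likelihood information criterion of Ando and Sueishi (2019) rests on a trace formula for the bias of the in-sample loss. That formula assumes smooth moments, a fixed regularization parameter and a stable support. We derive the bias for bounded, piecewise smooth moment functions of fixed dimension that may jump across a hyperplane, as in instrumental variable quantile regression. The expansion holds in expectation and uniformly in the regularization parameter, for any lower semicontinuous penalty under which the population objective grows quadratically. Away from the knots of the population path, the bias is the trace term minus an explicit second term, which can be of order $n^{-2/3}$ rather than $n^{-1}$. We construct an information criterion that estimates both terms.

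*Keywords:* Cube root asymptotics, Information criterion, Quantile regression, Variable selection.

## 1. Introduction

Moment restriction models often come with more candidate variables than a researcher wishes to keep. The penalized empirical likelihood (PEL) estimator of Leng and Tang (2012) discards variables and estimates the remaining coefficients in one step. Its output depends on a regularization parameter $\kappa$, which must be chosen from the data.

Hong, Preston, and Shum (2003) studied AIC- and BIC-type criteria for unpenalized empirical likelihood. For the PEL estimator, Ando and Sueishi (2019) built on Konishi and Kitagawa (1996) to obtain the empirical likelihood information criterion (ELIC). Their Theorem 3.1 identifies the bias of the in-sample loss as $n^{-1}$ times a trace, up to a remainder that is small in probability. It treats each $\kappa$ separately. It assumes a stable support, a second-order von Mises expansion, a twice differentiable moment function, and a penalty that is twice differentiable away from zero.

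These assumptions exclude the knots at which variables enter the model. They also exclude the instrumental variable (IV) quantile model of Chernozhukov and Hansen (2005), whose moment function is discontinuous. One might expect the trace formula to survive there once sample derivatives are replaced by population derivatives. In general it does not.

This paper derives the bias without those four assumptions. We require fixed dimensions, bounded moments that are smooth on each side of a hyperplane, a smooth density across it, and quadratic growth of the population objective. Theorem 3.1 gives an expansion in expectation, uniform in $\kappa$ and in the distribution of the data. Away from knots it splits into the trace and a roughness term. In a correctly specified quantile model with an $L_1$ penalty and a nonempty active set, the trace alone is then valid exactly when $\kappa=o(n^{-1/4})$. Theorem 3.2 shows how to estimate the full bias. Corollary 3.2 describes a setting in which ignoring the roughness term leads to the worse of two estimators with probability approaching one.

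Several studies are close to this one. For smooth likelihoods, Ninomiya and Kawano (2016) and Umezu, Shimizu, Masuda, and Ninomiya (2019) derived AICs from the local limit of a penalized estimator. Yanagihara and Fujisawa (2012) and Dæhlen, Hjort, and Hobæk Haff (2026) analyzed cross-validation for smooth estimators. The idea that nonregular estimators need a different correction appears in Hjort (2007) for cube root problems and in Grønneberg, Hermansen, and Hjort (2026) for jump regression. Our limit arguments follow Kim and Pollard (1990), and the cube root rate of misspecified nonsmooth GMM is due to Hong and Li (2024). Our criterion combines smoothing (Horowitz 1992), simulation with a reshaped objective (Cattaneo, Jansson, and Nagasawa 2020), and the little bootstrap (Breiman 1992). To our knowledge, the uniform two-term formula, its $n^{-1/4}$ threshold and the resulting criterion are new.

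## 2. PEL Estimator and KLIC

Let $y_i=(u_i,v_i)$, $i=1,\dots,n$, be i.i.d. with distribution $\mu$ and empirical distribution $\hat\mu$. Here $u$ is a scalar, and $x=x(v)\in\mathbb R^p$ is a known function of $v$. The $\mathbb R^r$-valued moment function is
$$
m(y,\theta)=(1-I_\theta)\,m_0(v,\theta)+I_\theta\, m_1(v,\theta),\qquad I_\theta=1\{u\le x'\theta\}.
$$
The IV quantile model has $m=z(\tau-I_\theta)$. A smooth model corresponds to $m_1=m_0$, with an artificial independent normal variable $u$. The model may be misspecified.

Let $\Theta\subset\mathbb R^p$ and $\Lambda\subset\mathbb R^r$ be compact convex sets with nonempty interiors. For $\gamma=(\theta,\lambda)\in\Theta\times\Lambda$, put $\ell_j(v,\gamma)=\log(1-\lambda'm_j(v,\theta))$ and $\Delta=\ell_1-\ell_0$. Then
$$
\ell(y,\gamma)=\log(1-\lambda'm(y,\theta))=\ell_0(v,\gamma)+\Delta(v,\gamma)I_\theta. \tag{2.1}
$$
Write $F(\gamma)=\hat\mu\,\ell(\cdot,\gamma)$ and $L(\gamma)=\mu\,\ell(\cdot,\gamma)$, where $\mu f=\int f\,d\mu$.

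Let $P_\kappa:\Theta\to\mathbb R$ be a lower semicontinuous penalty. The PEL estimator $\hat\gamma_\kappa=(\hat\theta_\kappa,\hat\lambda_\kappa)$ is any measurable solution of
$$
\min_{\theta\in\Theta}\Big\{\max_{\lambda\in\Lambda}F(\theta,\lambda)+P_\kappa(\theta)\Big\}.
$$
The outer problem need only be solved to within $n^{-2}$, since its infimum may not be attained.

Define
$$
\lambda(\theta)=\arg\max_{\lambda\in\Lambda}L(\theta,\lambda),\qquad K(\theta)=L(\theta,\lambda(\theta)),\qquad Q_\kappa=K+P_\kappa,
$$
with $Q_\kappa=\infty$ outside $\Theta$. When $\lambda(\theta)$ is interior, $K(\theta)$ is the Kullback–Leibler information criterion (KLIC) of the model at $\theta$. Ando and Sueishi (2019) take $L(\hat\gamma_\kappa)$ as the loss. The quantity that an information criterion must estimate is therefore
$$
b_\kappa=nE\big[F(\hat\gamma_\kappa)-L(\hat\gamma_\kappa)\big].
$$

## 3. Bias Formula and Information Criterion

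We fix $\Theta,\Lambda,x,m_0,m_1$ and a constant $\eta>0$. The distribution $\mu$ and the candidate values of $\kappa$ may change with $n$, subject to the following conditions.

**(C.1)** The vector $x$ is bounded. On a neighborhood of $\Theta$, the functions $m_0,m_1$ and their first two derivatives in $\theta$ are bounded, and the second derivatives are uniformly continuous in $\theta$, uniformly in $v$. On $\Theta\times\Lambda$ we have $1-\lambda'm_j(v,\theta)\ge\eta$ for $j=0,1$, and $E[m(y,\theta)m(y,\theta)']\succeq\eta I$.

**(C.2)** The conditional distribution function $\Psi(\cdot|v)$ of $u$ has three derivatives bounded by $1/\eta$. Its density is denoted by $f(\cdot|v)$.

**(C.3)** For each $\kappa$ there is $\theta_\kappa\in\Theta$ such that $\lambda_\kappa=\lambda(\theta_\kappa)$ is at distance at least $\eta$ from $\partial\Lambda$, and
$$
Q_\kappa(\theta)-Q_\kappa(\theta_\kappa)\ge\eta|\theta-\theta_\kappa|^2-(\eta n)^{-1}\quad\text{for all }\theta\in\Theta .
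$$

Boundedness is a real restriction, which the conditions of Ando and Sueishi (2019) do not state. Some restriction is needed, because their loss is undefined if $1-\hat\lambda_\kappa'm(y,\hat\theta_\kappa)\le0$ with positive $\mu$-probability.

Suppose that $\mu$ is fixed and $K$ has a unique minimizer, with positive definite Hessian and interior multiplier. Then (C.3) holds for the $L_1$, SCAD and minimax concave penalties on an interval $[0,\kappa_0]$. The term $(\eta n)^{-1}$ also admits every penalty of size $O(n^{-1})$, including those that make the estimator jump.

Let $\gamma_\kappa=(\theta_\kappa,\lambda_\kappa)$. By (C.2), $L=E[\ell_0+\Delta\Psi(x'\theta|v)]$ is twice differentiable. Put
$$
H=\nabla^2L(\gamma_\kappa),\quad V=-H_{\lambda\lambda},\quad \Pi=H_{\theta\lambda}V^{-1},\quad S=H_{\theta\theta}+\Pi H_{\lambda\theta}=\nabla^2K(\theta_\kappa).
$$
Let $\phi(y,\gamma)=\nabla\ell_0+I_\theta\nabla\Delta$, and let $\Omega=\mathrm{Var}(\phi_\theta+\Pi\phi_\lambda)$, evaluated at $\gamma_\kappa$.

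The discontinuity enters through
$$
N_\kappa(h)=E\big[\Delta(v,\gamma_\kappa)^2f(x'\theta_\kappa|v)\,|x'h|\big],\qquad \varsigma_\kappa=\sup_v|\Delta(v,\gamma_\kappa)|\le C|\lambda_\kappa| .
$$
Let $W_\kappa$ be the continuous centered Gaussian field on $\mathbb R^p$ with $W_\kappa(0)=0$ and $E\{W_\kappa(h)-W_\kappa(g)\}^2=N_\kappa(h-g)$. We call $N_\kappa$ its variogram. Let $\xi\sim N(0,\Omega)$ be independent of $W_\kappa$, and put $X_\kappa(h)=\xi'h+W_\kappa(h)$. The scales of the problem are
$$
s_\kappa=1+(n\varsigma_\kappa^4)^{1/3},\qquad \delta=(s_\kappa/n)^{1/2}.
$$
For smooth moments, $s_\kappa=1$.

For $A\subset\{1,\dots,p\}$, let $h^A$ be $h$ with the coordinates outside $A$ set to zero. Call a sequence of pairs $(\mu,\kappa)$ *regular* with active set $A$ if there are bounded symmetric matrices $J_\kappa$ with the following property. For every $M$, uniformly in $|h|\le M$,
$$
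\begin{aligned}
Q_\kappa(\theta_\kappa+\delta h^A)-Q_\kappa(\theta_\kappa)&=\delta^2\{h_A'J_\kappa h_A/2+o(1)\},\\
Q_\kappa(\theta_\kappa+\delta h)-Q_\kappa(\theta_\kappa+\delta h^A)&\ge\delta^2\omega_n|h-h^A|\quad\text{for some }\omega_n\to\infty .
\end{aligned}
$$

Regularity means that $\kappa$ stays away from the knots. Suppose that $\theta_\kappa$ is an interior minimizer of $Q_\kappa$ with support $A$, and that $P_\kappa(\theta)=\sum_jp_\kappa(|\theta_j|)$. Taylor's theorem gives two sufficient conditions.

- A fixed pair is regular if $p_\kappa$ is twice continuously differentiable near $|\theta_{\kappa j}|$ for $j\in A$, and $|\partial_jK(\theta_\kappa)|<p_\kappa'(0+)$ for $j\notin A$. Then $J_\kappa=S_{AA}+\mathrm{diag}\{p_\kappa''(|\theta_{\kappa j}|)\}_{j\in A}$.
- For the $L_1$ penalty, a sequence is regular if $\min_{j\in A}|\theta_{\kappa j}|$, $\min_{j\notin A}\{\kappa-|\partial_jK(\theta_\kappa)|\}$ and the distance from $\theta_\kappa$ to $\partial\Theta$ are all of larger order than $\delta$.

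**Theorem 3.1.** *Suppose that (C.1)–(C.3) hold.*

*(a) Let $\theta^\circ$ minimize $Q_\kappa(\theta)+n^{-1/2}X_\kappa(\theta-\theta_\kappa)$. Uniformly in $\mu$ and $\kappa$,*
$$
b_\kappa=r+\sqrt n\,E\big[X_\kappa(\theta^\circ-\theta_\kappa)\big]+o(s_\kappa),\qquad nE\big[K(\hat\theta_\kappa)-L(\hat\gamma_\kappa)\big]=\frac r2+o(s_\kappa).
$$

*(b) Along every regular sequence,*
$$
b_\kappa=r-\mathrm{tr}(J_\kappa^{-1}\Omega_{AA})-n^{1/3}\chi_\kappa+o(s_\kappa), \tag{3.1}
$$
*where*
$$
\chi_\kappa=\frac43\,E\max_{h=h^A}\Big\{W_\kappa(h)-\frac12h_A'J_\kappa h_A\Big\}.
$$

The proof is in Appendix A. The second formula in (a) shows that a criterion for the loss $L(\hat\gamma_\kappa)$ also serves for the KLIC $K(\hat\theta_\kappa)$, since $r/2$ does not depend on $\kappa$.

For smooth moments, (3.1) is the formula of Ando and Sueishi (2019), now valid in expectation. Indeed, their trace equals $-\mathrm{tr}(\bar H^{-1}\mathrm{Var}\,\bar\phi)$, where $\bar H$ is the penalized Hessian and $\bar\phi$ is the score in $(\theta_A,\lambda)$. Block inversion and $\mathrm{Var}\,\phi_\lambda=V$ turn this into $r-\mathrm{tr}(J_\kappa^{-1}\Omega_{AA})$.

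The constant $\chi_\kappa$ is positive unless $N_\kappa$ vanishes on the active coordinates. If $A=\{j\}$ and $\mathbf e_j$ is the $j$th unit vector, the expected maximum computed by Janson, Louchard, and Martin-Löf (2010) gives $\chi_\kappa\approx1.328\,N_\kappa(\mathbf e_j)^{2/3}J_\kappa^{-1/3}$. The factor $4/3$ comes from a scaling identity whose one-dimensional version appears in Janson (2013).

The roughness term arises even under correct specification, because shrinkage moves the multiplier away from zero.

**Corollary 3.1.** *Suppose that (C.1)–(C.3) hold, $0\in\Lambda$, the model is correctly specified, $m_0$ and $m_1$ do not depend on $\theta$, and $P_\kappa(\theta)=\kappa\sum_j|\theta_j|$. Consider a regular sequence in which $\theta_\kappa$ is an interior minimizer of $Q_\kappa$ with support $A\ne\emptyset$. There are constants $c,C>0$ such that*
$$
c(n\kappa^4)^{1/3}-o(1)\le r-\mathrm{tr}(J_\kappa^{-1}\Omega_{AA})-b_\kappa\le C(n\kappa^4)^{1/3}+o(1).
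$$
*Hence the error of the trace formula tends to zero if and only if $\kappa=o(n^{-1/4})$.*

We now estimate $b_\kappa$. Let $\rho=n^{-\beta}$ with $1/4<\beta<1/3$. Let $k$ be a symmetric, twice continuously differentiable density on $\mathbb R$ that vanishes outside $[-1,1]$. Define $\tilde F$ as $F$, with $I_\theta$ in (2.1) replaced by $\int_{-\infty}^{(x'\theta-u)/\rho}k$. The PEL estimator itself is not smoothed.

Put $\hat g=\nabla_\theta\tilde F(\hat\gamma_\kappa)$, and compute $\hat V,\hat\Pi,\hat S$ from $\nabla^2\tilde F(\hat\gamma_\kappa)$. Let $\hat\Omega$ be the sample covariance of $(I,\hat\Pi)\phi(y_i,\hat\gamma_\kappa)$. Given the data, draw $\xi^*\sim N(0,\hat\Omega)$ and independent two-sided Brownian motions $B_i$, and set
$$
W^*(h)=\sum_{i=1}^n\Big\{\frac1{n\rho}k\Big(\frac{x_i'\hat\theta_\kappa-u_i}{\rho}\Big)\Big\}^{1/2}\Delta(v_i,\hat\gamma_\kappa)\,B_i(x_i'h).
$$
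For $t\in(0,1]$, let $d^*$ minimize
$$
\hat g'd+\tfrac12d'\hat Sd+P_\kappa(\hat\theta_\kappa+d)+n^{-1/2}\{t\,\xi^{*\prime}d+W^*(d)\} \tag{3.2}
$$
subject to $|d|\le\rho$ and $\hat\theta_\kappa+d\in\Theta$. With $E^*$ denoting expectation given the data, define
$$
\hat b_\kappa(t)=r+\sqrt n\,E^*\big[t^{-1}\xi^{*\prime}d^*+W^*(d^*)\big].
$$
We truncate this to $[-n,n]$, and set it to zero if $\hat V$ is singular. The roughness-corrected criterion is
$$
\mathrm{ELIC}_R(\kappa)=2nF(\hat\gamma_\kappa)-2\hat b_\kappa(t).
$$

**Theorem 3.2.** *Suppose that (C.1)–(C.3) hold.*

*(a)* $\displaystyle\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mu,\kappa}\ |E\hat b_\kappa(t)-b_\kappa|/s_\kappa=0.$

*(b) For each fixed $t$, $E|\hat b_\kappa(t)-b_\kappa|=o(s_\kappa)$ along every regular sequence. The same holds along every sequence, regular or not, for which $n\varsigma_\kappa^4\to\infty$.*

The proof is in Appendix B. Part (b) is stronger than asymptotic unbiasedness: the correction concentrates at the true bias. When roughness dominates, it does so even at the knots. The next result shows how the correction affects selection.

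**Corollary 3.2.** *Fix $\mu$ satisfying (C.1) and (C.2). Suppose that $K$ is uniquely minimized at $\theta=0$, that $0$ and $\lambda(0)$ are interior points, and that $S\succ0$ and $N_0\not\equiv0$ there. Compare the unpenalized estimator with the $L_1$-penalized estimator for a fixed $\kappa>0$. With probability approaching one, the unpenalized estimator has the larger loss. Yet, with probability approaching one, it is selected by every criterion of the form $2nF(\hat\gamma)+o_p(n^{1/3})$. For each fixed $t$, $\mathrm{ELIC}_R$ selects the penalized estimator with probability at least $1/4-o(1)$.*

The criteria that fail here include the AIC, the BIC, and the ELIC with any consistent estimate of the trace.

Some questions remain open. Theorem 3.2(a) gives no explicit rate at which $t$ may decrease, and we have not shown that the selected $\kappa$ is efficient. Growing dimensions and unbounded moments would require other arguments.

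## Appendix

Constants $c,C$ depend only on the quantities fixed in Section 3 and, where relevant, on $\beta,k,t$ and the order of a moment. "Bounded moments" means that moments of every order are bounded uniformly in $n,\mu,\kappa$. We write $s,\varsigma,\hat\gamma$ without the subscript $\kappa$, and use
$$
n^{-1/2}\le\delta\le Cn^{-1/3},\qquad \varsigma^2\le n\delta^3 .
$$

### A. Proof of Theorem 3.1 and Corollary 3.1

Call a class of functions with envelope $\mathcal E$ *Euclidean* if, for every finitely supported probability $\nu$ and $\varepsilon\in(0,1)$, it can be covered by $(C/\varepsilon)^C$ balls of radius $\varepsilon\|\mathcal E\|_{L^2(\nu)}$ in $L^2(\nu)$. This holds for half-space indicators. It also holds for classes that are Lipschitz in a parameter ranging over a ball, with Lipschitz constant at most $C\mathcal E$ divided by the radius. It is preserved by sums and products.

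We use two results from van der Vaart and Wellner (1996, Theorems 2.14.1 and 2.11.1). First, for a Euclidean class,
$$
\big\|\sup_g|(\hat\mu-\mu)g|\big\|_q\le C_qn^{-1/2}\big\|(\hat\mu\mathcal E^2)^{1/2}\big\|_q. \tag{A.1}
$$
Second, suppose that $\{g_{n,h}:|h|\le M\}$ are Euclidean with common constants, that $\mu\mathcal E_n^2=O(1)$ and $\sup\mathcal E_n=o(\sqrt n)$, and that $\mu(g_{n,h}-g_{n,h'})^2\le C|h-h'|$. If the covariances converge, then $\sqrt n(\hat\mu-\mu)g_{n,h}$ converges weakly to a continuous Gaussian process.

#### A Gaussian minimization problem

Fix $c,C>0$. Call $(D,\Sigma,N)$ *admissible* if:

- $D:\mathbb R^p\to(-\infty,\infty]$ is lower semicontinuous, with $D(0)\le0$ and $D(h)\ge c|h|^2-C$;
- $\Sigma$ is a covariance matrix with $\|\Sigma\|\le C$;
- $N$ is a seminorm and a variogram, with $\|N\|=\sup_{|h|\le1}N(h)\le C$.

Convergence of triples means pointwise convergence of $\Sigma_n$ and $N_n$, and epi-convergence of $D_n$. The latter requires $\liminf D_n(h_n)\ge D(h)$ whenever $h_n\to h$, and $D_n(h_n)\to D(h)$ for some such sequence. Every sequence of functions has an epi-convergent subsequence (Rockafellar and Wets 1998, Theorem 7.6). Hence the admissible triples form a sequentially compact set.

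Let $\xi\sim N(0,\Sigma)$, let $W$ be an independent field with variogram $N$, and put $X(h)=\xi'h+W(h)$. By Dudley's bound on dyadic shells,
$$
Z=\sup_h\frac{|\xi'h|+|W(h)|}{1+|h|}\quad\text{satisfies}\quad \|Z\|_q\le C_q(\|\Sigma\|+\|N\|)^{1/2}.
$$
Thus $D+X$ has a minimizer $\hat h$. Comparison with $h=0$ gives
$$
|\hat h|^2+|\xi'\hat h|+|W(\hat h)|\le C'(1+C+Z^2), \tag{A.2}
$$
where $C'$ depends only on $c$.

**Lemma A.1.**

*(i) Almost surely, $(\xi'\hat h,W(\hat h))$ is the same for all minimizers. Denote its expectation by $(T_1,T_2)(D,\Sigma,N)$.*

*(ii) Let $D_n$ epi-converge to $D$, and let $(\xi_n,W_n)\rightsquigarrow(\xi,W)$ uniformly on compact sets. Put $X_n(h)=\xi_n'h+W_n(h)$. Suppose that $h_n=O_p(1)$ and that, for every $M$,*
$$
(D_n+X_n)(h_n)\le\inf_{|h|\le M}(D_n+X_n)(h)+o_p(1).
$$
*Then $(\xi_n'h_n,W_n(h_n))\rightsquigarrow(\xi'\hat h,W(\hat h))$.*

*(iii) $T_1$ and $T_2$ are continuous on the admissible triples.*

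*(iv) Suppose that $D(h)=h_A'Jh_A/2+e'h$ when $h=h^A$, and $D(h)=\infty$ otherwise, with $J\succ0$. Then $T_1=-\mathrm{tr}(J^{-1}\Sigma_{AA})$ and $T_2=-\chi(J,N)$, where*
$$
\chi(J,N)=\tfrac43E\max_{h=h^A}\{W(h)-h_A'Jh_A/2\}.
$$
*Moreover, $\chi(J,a^2N)=a^{4/3}\chi(J,N)$ for $a>0$.*

*Proof.* (i) We adapt Lemma 2.6 of Kim and Pollard (1990). Fix $h_0$ and put $c_0(h)=\mathrm{Cov}(X(h),X(h_0))$. Unless $c_0\equiv0$, we can write $X=X^\perp+\zeta c_0$, with $\zeta$ nondegenerate normal and independent of $X^\perp$. The function $z\mapsto\min(D+X^\perp+zc_0)$ is finite and concave, so it is almost surely differentiable at $\zeta$. Each minimizer supplies the supergradient $c_0(\hat h)$. Hence all minimizers share the value of $c_0$.

Almost surely this holds for all rational $h_0$, and by continuity for all $h_0$. Given minimizers $h_1,h_2$, take $h_0=h_1$ and $h_0=h_2$ and subtract. This gives $d'\Sigma d+N(d)=0$ for $d=h_1-h_2$. Almost surely, $\xi$ lies in the range of $\Sigma$ and $W$ is invariant under the null space of $N$. The claim follows.

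(ii) Along a subsequence, use an almost sure representation in which $X_n\to X$ locally uniformly, $h_n\to h_\infty$, and the error terms vanish. Given $h$, choose $\bar h_n\to h$ with $D_n(\bar h_n)\to D(h)$. Then
$$
(D+X)(h_\infty)\le\liminf(D_n+X_n)(h_n)\le(D+X)(h).
$$
So $h_\infty$ is a minimizer, and (i) identifies the limit.

(iii) Convergence of $(\Sigma_n,N_n)$ gives weak convergence of the Gaussian fields, with tightness from Kolmogorov's criterion. Apply (ii), using (A.2) for tightness of the minimizers and for uniform integrability.

(iv) Work in $\mathbb R^A$, and put $h_0=-J^{-1}(e+\xi)_A$. Completing the square gives $\hat h=h_0+\hat w$, where $\hat w$ minimizes $w'Jw/2+\tilde W(w)$ and $\tilde W(w)=W(h_0+w)-W(h_0)$. Since $W$ has stationary increments, $\tilde W$ has the law of $W$ and is independent of $\xi$. Also $EW(h_0)=0$. Therefore $T_1=E\xi_A'h_0=-\mathrm{tr}(J^{-1}\Sigma_{AA})$ and $T_2=E\tilde W(\hat w)$.

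Let $\psi(a)=E\min_w\{w'Jw/2+aW(w)\}$. The fields $W(b\,\cdot)$ and $\sqrt b\,W$ have the same law, so $\psi(a)=a^{4/3}\psi(1)$. Since $E\tilde W(\hat w)$ is a supergradient of $\psi$ at $1$, it equals $4\psi(1)/3$. By symmetry of $W$, this is $-\chi(J,N)$. ∎

#### Proof of Theorem 3.1

*Step 1: decomposition.* Put $\Delta_\kappa=\Delta(v,\gamma_\kappa)$, $\phi=\phi(y,\gamma_\kappa)$ and $U_a=1\{|u-x'\theta_\kappa|\le Ca\}$, with $C$ large. By (C.2) and binomial moment bounds, $\|\hat\mu U_a\|_q\le C_qa$ for $a\ge1/n$. Write
$$
\ell(y,\gamma)-\ell(y,\gamma_\kappa)=\phi'(\gamma-\gamma_\kappa)+\Delta_\kappa(I_\theta-I_{\theta_\kappa})+R(y,\gamma). \tag{A.3}
$$
Here $R$ is the first-order Taylor remainder of $\ell_0+I_{\theta_\kappa}\Delta$, plus $(\Delta-\Delta_\kappa)(I_\theta-I_{\theta_\kappa})$.

On $|\gamma-\gamma_\kappa|\le a$, the three terms form Euclidean classes with envelopes $Ca$, $\varsigma U_a$ and $C(a^2+aU_a)$. By (A.1), the suprema of their centered averages have $L^q$ norms at most
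$$
Can^{-1/2},\qquad C\varsigma(a/n)^{1/2},\qquad Ca^{3/2}n^{-1/2}. \tag{A.4}
$$
For $\delta\le a\le C$, their sum is at most $C\delta a$.

Let $G(\gamma)=(F-L)(\gamma)-(F-L)(\gamma_\kappa)$. Summing over dyadic shells shows that
$$
\sup_\gamma\frac{|G(\gamma)|}{\delta^{1/2}(\delta+|\gamma-\gamma_\kappa|)^{3/2}}
$$
has bounded moments. By Young's inequality, for each $\varepsilon>0$ there is $Y_\varepsilon\ge1$ with bounded moments such that
$$
|G(\gamma)|\le\varepsilon|\gamma-\gamma_\kappa|^2+Y_\varepsilon\delta^2\quad\text{for all }\gamma. \tag{A.5}
$$

*Step 2: rate.* By (C.1), $L$ is uniformly strongly concave in $\lambda$, and $\lambda(\theta)$ is Lipschitz. Let $\hat\lambda(\theta)$ be any maximizer of $F(\theta,\cdot)$, and let $\hat K(\theta)$ be the maximum. Comparing the two maximizers gives
$$
c|\hat\lambda(\theta)-\lambda(\theta)|^2\le G(\theta,\hat\lambda(\theta))-G(\theta,\lambda(\theta)),
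$$
$$
G(\theta,\lambda(\theta))\le\hat K(\theta)-K(\theta)-(F-L)(\gamma_\kappa)\le G(\theta,\hat\lambda(\theta)).
$$
For all small $\varepsilon$, the first line and (A.5) yield
$$
|\hat\lambda(\theta)-\lambda_\kappa|^2\le C(|\theta-\theta_\kappa|^2+Y_\varepsilon\delta^2), \tag{A.6}
$$
with $C$ free of $\varepsilon$. The middle term of the second line is then at most $C\varepsilon|\theta-\theta_\kappa|^2+CY_\varepsilon\delta^2$ in absolute value. Choose $C\varepsilon\le\eta/2$ and compare $\hat\theta$ with $\theta_\kappa$ using (C.3). We obtain
$$
|\hat\gamma-\gamma_\kappa|^2+|G(\hat\gamma)|\le Y\delta^2, \tag{A.7}
$$
where $Y$ has bounded moments.

*Step 3: local limit.* To prove uniformity, take any sequence of pairs $(\mu,\kappa)$. Define
$$
D_n(h)=\delta^{-2}\{Q_\kappa(\theta_\kappa+\delta h)-Q_\kappa(\theta_\kappa)\},\qquad \Sigma_n=\Omega/s,\qquad N_n=N_\kappa/(n\delta^3).
$$
These triples are admissible with common constants. It suffices to argue along subsequences on which they converge to some $(D,\Sigma,N)$. Put
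$$
Z_n=\delta^{-1}(\hat\mu-\mu)\phi,\qquad \xi_n=Z_{n\theta}+\Pi Z_{n\lambda},
$$
$$
W_n(h)=\delta^{-2}(\hat\mu-\mu)\Delta_\kappa(I_{\theta_\kappa+\delta h}-I_{\theta_\kappa}).
$$
Then $\mathrm{Var}\,\xi_n=\Sigma_n$. By (C.2), on bounded sets,
$$
\mathrm{Var}\{W_n(h)-W_n(g)\}=N_n(h-g)+O(\delta),\qquad \mathrm{Cov}(\xi_n,W_n(h))=O(\delta^{1/2}).
$$
On $|h|\le M$, the functions defining $W_n$ have envelope $\varsigma U_{M\delta}/(\sqrt n\delta^2)$. Its second moment is $O(1)$, and its supremum is at most $\delta^{-1/2}=o(\sqrt n)$. The squared $L^2$ increments are at most $C|h-g|$. The functional central limit theorem and Lindeberg's theorem give $(\xi_n,W_n)\rightsquigarrow(\xi,W)$, with independent limits.

At $a=M\delta$, the last bound in (A.4) is $o(\delta^2)$. Thus, for $g=(h,l)$ in bounded sets with $\gamma_\kappa+\delta g\in\Theta\times\Lambda$,
$$
\delta^{-2}G(\gamma_\kappa+\delta g)=Z_n'g+W_n(h)+o_p(1) \tag{A.8}
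$$
uniformly. Since $\nabla_\lambda L(\gamma_\kappa)=0$, we also have
$$
L(\gamma_\kappa+\delta g)=L(\gamma_\kappa)+\delta\nabla K(\theta_\kappa)'h+\delta^2\{g'Hg/2+o(1)\}.
$$

By (A.6), the maximizing $l$ is bounded in probability, and the constraint $\Lambda$ is locally inactive. Maximizing the quadratic in $l$ gives, uniformly for bounded $h$,
$$
\delta^{-1}\{\hat\lambda(\theta_\kappa+\delta h)-\lambda_\kappa\}=\Pi'h+V^{-1}Z_{n\lambda}+o_p(1), \tag{A.9}
$$
$$
(\hat K+P_\kappa)(\theta_\kappa+\delta h)=\text{const}+\delta^2\{D_n(h)+X_n(h)+o_p(1)\}, \tag{A.10}
$$
where the constant is random but free of $h$. Hence Lemma A.1(ii) applies to $h_n=(\hat\theta-\theta_\kappa)/\delta$.

*Step 4: expectations.* Substituting (A.9) in (A.8) yields
$$
\delta^{-2}G(\hat\gamma)-Z_{n\lambda}'V^{-1}Z_{n\lambda}=X_n(h_n)+o_p(1)\rightsquigarrow X(\hat h).
$$
The left side has bounded moments, by (A.7). We have $E\phi_\lambda=0$ and $E\phi_\lambda\phi_\lambda'=V$, so $EZ_{n\lambda}'V^{-1}Z_{n\lambda}=r/s$. Also $E\delta^{-2}G(\hat\gamma)=b_\kappa/s$. Therefore
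$$
(b_\kappa-r)/s\to(T_1+T_2)(D,\Sigma,N). \tag{A.11}
$$
By rescaling, $\sqrt nEX_\kappa(\theta^\circ-\theta_\kappa)=s\,(T_1+T_2)(D_n,\Sigma_n,N_n)$. Lemma A.1(iii) now proves the first formula in (a).

For the second, (A.9) and the expansion of $L$ give
$$
\delta^{-2}\{K(\hat\theta)-L(\hat\gamma)\}=\tfrac12Z_{n\lambda}'V^{-1}Z_{n\lambda}+o_p(1).
$$
The left side is at most $CY$ in absolute value, because $|\nabla_\lambda L(\gamma)|\le C|\gamma-\gamma_\kappa|$. Take expectations.

For (b), pass to a subsequence with $J_\kappa\to J$. Regularity implies that $D$ has the form in Lemma A.1(iv), with $e=0$. Condition (C.3) gives $J\succeq2\eta I$. By Lemma A.1(iii) and (iv), the limit in (A.11) equals
$$
-\mathrm{tr}(J_\kappa^{-1}\Omega_{AA})/s-\chi(J_\kappa,N_n)+o(1).
$$
Finally, $s\,\chi(J_\kappa,N_n)=n\delta^2(n\delta^3)^{-2/3}\chi_\kappa=n^{1/3}\chi_\kappa$. ∎

#### Proof of Corollary 3.1

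Let $\theta_0$ satisfy the moment restrictions. Then $\lambda(\theta_0)=0$ and $K(\theta_0)=0=\min K$. By (C.3),
$$
\eta|\theta_0-\theta_\kappa|^2\le\kappa\sqrt p\,|\theta_0-\theta_\kappa|+(\eta n)^{-1}.
$$
Since $\lambda(\cdot)$ is Lipschitz, $\varsigma\le C(\kappa+n^{-1/2})$. It follows that $s\le C\{1+(n\kappa^4)^{1/3}\}$. By scaling, $n^{1/3}\chi_\kappa\le C(n\varsigma^4)^{1/3}\le C(n\kappa^4)^{1/3}+o(1)$.

For $j\in A$, the first-order condition reads
$$
\kappa=|\partial_jK(\theta_\kappa)|=\big|E[\Delta_\kappa f(x'\theta_\kappa|v)x_j]\big|.
$$
The Cauchy–Schwarz inequality gives $N_\kappa(\mathbf e_j)\ge c\kappa^2$. Restricting the maximum that defines $\chi_\kappa$ to the $j$th axis gives $\chi_\kappa\ge c\kappa^{4/3}$. Apply (3.1). ∎

### B. Proof of Theorem 3.2 and Corollary 3.2

#### Proof of Theorem 3.2

Keep the subsequence of Step 3 above, and fix $t$.

*Step 1: the smoothed derivatives.* The expectation of $\tilde F$ is $L$ with $\Psi$ convolved with the rescaled kernel. By (C.2) and symmetry of $k$, its gradient differs from $\nabla L$ by $O(\rho^2)=o(\delta)$. Its Hessian differs from $\nabla^2L$ by $O(\rho)$.

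On $|\gamma-\gamma_\kappa|\le\rho$, freeze $\nabla^2\ell_0$ and $\nabla^2\Delta$ at $\gamma_\kappa$, at a uniform cost $o(1)$. The summands of $\nabla^2\tilde F$ then form a Euclidean class with envelope $C(1+\rho^{-2}U_\rho)$. By (A.1), their centered average is uniformly $O((n\rho^3)^{-1/2})$ in every $L^q$. Both this quantity and $\delta/\rho$ decrease as powers of $n$.

By Markov's inequality and (A.7), there is therefore a deterministic $\varepsilon_n\to0$ such that the event
$$
\mathcal G_n=\Big\{|\hat\gamma-\gamma_\kappa|\le\rho/2,\ \ \sup_{|\gamma-\gamma_\kappa|\le\rho}\|\nabla^2\tilde F(\gamma)-H\|\le\varepsilon_n\Big\}
$$
has probability $1-O(n^{-2})$. Because $\hat b_\kappa(t)$ is truncated, the complement contributes $o(1)$ to its absolute expectation. We work on $\mathcal G_n$ from now on.

At $\gamma_\kappa$, a summand of $\nabla_\theta\tilde F$ differs from $\phi_\theta$ by at most $C(1+\varsigma/\rho)U_\rho$. The centered average of this difference has $L^q$ norm at most $C\{(\rho/n)^{1/2}+\varsigma(n\rho)^{-1/2}\}=o(\delta)$. Hence
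$$
\nabla_\theta\tilde F(\gamma_\kappa)=\nabla K(\theta_\kappa)+\delta Z_{n\theta}+o(\delta)\quad\text{in every }L^q .
$$
Define $e_n=\delta^{-1}\{\hat g+\hat S(\theta_\kappa-\hat\theta)-\nabla K(\theta_\kappa)\}$. Expand $\hat g$ around $\gamma_\kappa$, and use (A.7), (A.9) and $S=H_{\theta\theta}+H_{\theta\lambda}\Pi'$. The terms in $\hat\theta-\theta_\kappa$ cancel up to $o_p(\delta)$. We find that $e_n1_{\mathcal G_n}$ has bounded moments and
$$
e_n=\xi_n+o_p(1). \tag{B.1}
$$

*Step 2: the simulated noise.* We have $|\phi(y,\hat\gamma)-\phi(y,\gamma_\kappa)|\le C(\rho+U_\rho)$ and $\|\hat\Pi-\Pi\|\le C\varepsilon_n$. Thus $\hat\Omega$ is bounded and $\hat\Omega-\Omega=o_p(1)$.

The conditional variogram of $W^*$ is
$$
\hat N(h)=\hat\mu\big[\Delta(v,\hat\gamma)^2\rho^{-1}k((x'\hat\theta-u)/\rho)\,|x'h|\big].
$$
For bounded $h$, replacing $\hat\gamma$ by $\gamma_\kappa$ changes it by $O_p(\varsigma\delta+\delta^2+\varsigma^2\delta/\rho)$. The resulting average has mean $N_\kappa(h)+O(\varsigma^2\rho)$ and standard deviation $O(\varsigma^2(n\rho)^{-1/2})$. All these errors are $o_p(n\delta^3)$. Moreover,
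$$
\|\hat N\|\le C(\varsigma^2+Y\delta^2)\,\hat\mu U_\rho/\rho .
$$
Hence $\hat N/(n\delta^3)\to N$ locally uniformly in probability, and its norm has bounded moments on $\mathcal G_n$.

*Step 3: the conditional limit.* In (3.2), write $\hat\theta+d=\theta_\kappa+\delta h$, subtract the value at $h=0$, and divide by $\delta^2$. The part without simulated noise becomes
$$
D_n(h)+e_n'h+o(1)|h|^2,
$$
where the $o(1)$ is uniform on $\mathcal G_n$. The constraint $|d|\le\rho$ is satisfied on the ball $|h|\le\rho/(2\delta)$, whose radius diverges. By stationarity of increments, the noise is conditionally Gaussian with parameters $(t^2\hat\Omega/s,\ \hat N/(n\delta^3))$. Recentering at $h=0$ changes the expression inside $E^*$ only by terms of conditional mean zero.

Before truncation, $\{\hat b_\kappa(t)-r\}/s$ is therefore $t^{-2}T_1+T_2$ evaluated at this random triple. Lemma A.1(iii), (B.1) and the extended continuous mapping theorem give
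$$
\{\hat b_\kappa(t)-r\}/s\rightsquigarrow\Gamma_t(e):=(t^{-2}T_1+T_2)\big(D+e'(\cdot),\,t^2\Sigma,\,N\big),\qquad e\sim N(0,\Sigma). \tag{B.2}
$$
By (A.2), the left side is bounded in absolute value on $\mathcal G_n$ by $C\{1+|e_n|^2+\|\hat N\|/(n\delta^3)\}$. It is thus uniformly integrable, and the truncation does not affect the limit.

*Step 4: conclusion.* Along a regular sequence, Lemma A.1(iv) shows that $\Gamma_t(e)=(T_1+T_2)(D,\Sigma,N)$ for every $e$. If $n\varsigma^4\to\infty$, then $\Sigma=0$ and $e=0$, and the same equality holds. In both cases, (A.11) and (B.2) prove (b).

In general, let $\xi_1\sim N(0,t^2\Sigma)$ be the simulated linear noise in (B.2). The minimizer can be chosen as a function of $(e+\xi_1,W)$, and
$$
E[\xi_1\mid e+\xi_1]=\frac{t^2}{1+t^2}(e+\xi_1).
$$
Consequently,
$$
E\,\Gamma_t(e)=\Big(\frac{T_1}{1+t^2}+T_2\Big)\big(D,(1+t^2)\Sigma,N\big).
$$
By continuity and sequential compactness, the right side converges to $(T_1+T_2)(D,\Sigma,N)$ as $t\downarrow0$, uniformly over admissible triples. Together with (A.11), this proves (a). ∎

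#### Proof of Corollary 3.2

Both candidates satisfy (C.3) with center $\theta=0$. Both are regular, with active sets $\{1,\dots,p\}$ and $\emptyset$. They share the scale $\delta\asymp n^{-1/3}$, and $Z_n=o_p(1)$.

For the penalized estimator, $D_n(h)\ge\kappa|h|/\delta$, so (A.10) gives $h_n=o_p(1)$. Using (A.7), (A.10) and weak convergence of $W_n$,
$$
n^{2/3}\{F(\hat\gamma_\kappa)-F(\hat\gamma_0)\}\rightsquigarrow\mathcal M:=\max_h\{W_0(h)-h'Sh/2\}.
$$
On a line where $N_0\ne0$, the field $W_0$ is a multiple of Brownian motion. Hence $\mathcal M>0$ almost surely. This proves the claim for criteria with penalty $o_p(n^{1/3})$.

By asymptotic equicontinuity of $W_n$, it also shows that $h_n$ for the unpenalized estimator is bounded away from zero in probability. For either estimator, (A.9) gives
$$
L(\hat\gamma)-K(0)=\delta^2\{h_n'Sh_n/2+o_p(1)\}.
$$
This proves the ordering of the losses.

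Finally, Theorems 3.1(b) and 3.2(b) give $n^{-1/3}\{\hat b_\kappa(t)-\hat b_0(t)\}\to\frac43E\mathcal M$ in probability. The lower limit of the probability of selecting $\kappa$ is therefore at least $\Pr(\mathcal M<\frac43E\mathcal M)$. By Markov's inequality, this is at least $1/4$. ∎
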